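\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Stability of\\ Weak Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beiglb\"ock, Jourdain, Margheriti and Pammer proved that weak martingale optimal transport (WMOT) on the real line depends continuously on the marginals. Their argument rests on an approximation theorem for martingale couplings whose proof occupies a separate article.

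We obtain the approximation from one explicit formula for the potential functions of the conditional laws and one application of Strassen's theorem. This gives a short, self-contained proof of the stability theorem under its original assumptions.
\end{abstract}

\section{Introduction}

\subsection{Overview}

In weak optimal transport (WOT), introduced by Gozlan, Roberto, Samson and Tetali \cite{GRST}, the cost attached to a starting point may depend nonlinearly on the law of its destination. Adding a martingale constraint leads to WMOT, which covers robust bounds for VIX futures and stretched Brownian motion. In finance the marginals are estimated from option prices, so values and optimisers should change little when the marginals do.

Beiglb\"ock, Jourdain, Margheriti and Pammer \cite{BJMP23} showed that this is the case. The hard part is to adjust a given martingale coupling to perturbed marginals while hardly changing its conditional laws, and for this they invoke the main theorem of \cite{BJMP22}. We carry out this step in about a page and then prove their stability theorem in full. No result of either article is used.

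\subsection{WMOT-framework and main result}

Let $\Pi(\mu,\nu)$ be the set of couplings of two probability measures $\mu$ and $\nu$, disintegrated as $\pi(dx,dy)=\mu(dx)\,\pi_x(dy)$. Let $\Pc^1(\R)$ be the space of probability measures on $\R$ with finite first moment, equipped with the Wasserstein distance $\W_1$, and write $\bar p$ for the mean of $p\in\Pc^1(\R)$. For $\mu,\nu\in\Pc^1(\R)$, the martingale couplings form the set
\[
\Pi_M(\mu,\nu)=\{\pi\in\Pi(\mu,\nu)\colon \bar\pi_x=x\text{ for $\mu$-a.e.\ }x\}.
\]
Strassen's theorem \cite{St} states that $\Pi_M(\mu,\nu)\ne\emptyset$ exactly when $\mu\le_c\nu$, that is, when $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for all convex $\varphi\colon\R\to\R$. The two problems are
\begin{align}
V_C(\mu,\nu)&=\inf_{\pi\in\Pi(\mu,\nu)}\int C(x,\pi_x)\,\mu(dx),\tag{WOT}\\
V^M_C(\mu,\nu)&=\inf_{\pi\in\Pi_M(\mu,\nu)}\int C(x,\pi_x)\,\mu(dx).\tag{WMOT}
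\end{align}
In its basic form, the result of \cite{BJMP23} reads as follows.

\begin{theorem}[Stability]\label{thm:intro}
Let $C\colon\R\times\Pc^1(\R)\to\R$ be continuous and convex in $p$, with $|C(x,p)|\le K(1+|x|+\int|y|\,p(dy))$ for some constant $K$. Suppose that $\mu^k\to\mu$ and $\nu^k\to\nu$ in $\Pc^1(\R)$. Then the values $V_C(\mu^k,\nu^k)$ are attained and converge to $V_C(\mu,\nu)$, and every weak accumulation point of a sequence of minimisers is a minimiser for $V_C(\mu,\nu)$. If $\mu^k\le_c\nu^k$ for all $k$, the same holds for $V_C^M$.
\end{theorem}

We prove the general version, Theorem \ref{thm:stab}. It allows other state spaces and growth rates, covers costs that are only measurable in $x$, and includes adapted convergence of the optimisers.

\subsection{Approximation of martingale couplings}

For costs linear in $p$, stability is due to Backhoff-Veraguas and Pammer \cite{BP}, who argue through monotonicity principles, and to Wiesel \cite{Wi}, who turns approximate martingale couplings into exact ones by exchanges of mass. The proof of the approximation theorem in \cite{BJMP22} first reduces to irreducible components. On each of them it compactifies and contracts the kernels, moves them to the new marginals, repairs their barycentres with mass held in reserve, couples the remainders, and finally composes with a martingale coupling from \cite{JM}. That theorem has been extended to couplings with an extra parameter \cite{JP} and to supermartingales \cite{DGN}. In higher dimensions stability fails \cite{BrJu}, though it can be restored under density and non-degeneracy conditions \cite{MW}.

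Our construction works with the potential functions $u_p(y)=\int|y-z|\,p(dz)$. When the starting point moves from $x$ to $x'$, we replace the potential of $\pi_x$ by
\begin{equation}\label{eq:idea}
y\mapsto\eps|y-x'|+(1-\eps)\max\{|y-x'|,\ u_{\pi_x}(y)-\theta\}.
\end{equation}
For $\theta\ge|x'-x|$ this is the potential of a law with mean exactly $x'$, so no barycentre needs repair. We want the average of these functions to stay below $u_{\nu^k}$. Where $u_\nu-u_\mu>\eps$, mixing with $|y-x'|$ gains at least $\eps^2$, which absorbs the perturbation of the marginals. Where $u_\nu-u_\mu\le\eps$, a small shift $\theta=\theta(x,x')$ reduces \eqref{eq:idea} to $|y-x'|$, whose average is $u_{\mu^k}\le u_{\nu^k}$. This treats all irreducible components, their endpoints and the tails at once. Any martingale kernel can then be used to reach $\nu^k$.

Several ingredients come from earlier work. Aiming at a measure slightly below $\nu^k$ in convex order, and finishing with a martingale step, is the strategy of \cite{BJMP22}. The maximum of one potential and a lowered second one is used in \cite[Lemma 3.3]{DGN} to equalise the means of two marginals. What appears to be new is the use of \eqref{eq:idea} on each conditional law, with the shift determined by the set $\{u_\nu-u_\mu\le\eps\}$. The passage from approximation to stability is a condensed form of the arguments in \cite{BBP,BJMP23}, which lift couplings to measures on $X\times\Pc(Y)$.

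\subsection{Organization of the paper}

Section \ref{sec:results} fixes the topologies and states the results in full generality. Subsection \ref{sec:approx} contains the construction, and Subsection \ref{sec:stab} deduces stability. The Appendix proves two general lemmas on random measures.

\section{Notation and comprehensive stability result}\label{sec:results}

\subsection{Weak and adapted topologies}

Throughout, $X$ and $Y$ are Polish spaces, and $f\colon X\to[1,\infty)$ and $g\colon Y\to[1,\infty)$ are continuous. The space $\Pc(Y)$ of probability measures on $Y$ carries the weak topology, and $p(h)=\int h\,dp$. We set
\[
\Pc_g(Y)=\{p\in\Pc(Y)\colon p(g)<\infty\}
\]
and give this set the topology induced by the embedding $p\mapsto(p,p(g))$ into $\Pc(Y)\times\R$. Thus $\Pc_g(Y)$ is separable and metrisable, and $p^k\to p$ in it means that $p^k\to p$ weakly and $p^k(g)\to p(g)$. Since $p\mapsto p(g)$ is lower semicontinuous on $\Pc(Y)$, the Borel subsets of $\Pc_g(Y)$ are Borel in $\Pc(Y)$. The spaces $\Pc_f(X)$ and $\Pc_{f\oplus g}(X\times Y)$ are defined in the same way, with $(f\oplus g)(x,y)=f(x)+g(y)$.

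For $\pi\in\Pi(\mu,\nu)$ let $J(\pi)(dx,dp)=\mu(dx)\,\delta_{\pi_x}(dp)$. For elements of $\Pc_{f\oplus g}(X\times Y)$, we say that $\pi^k\to\pi$ in $\AW_{f\oplus g}$ if
\[
J(\pi^k)\to J(\pi)\text{ weakly on }X\times\Pc_g(Y)\quad\text{and}\quad\pi^k(f\oplus g)\to\pi(f\oplus g).
\]
When $f=1+d_X(\cdot,x_0)^r$ and $g=1+d_Y(\cdot,y_0)^r$, this is convergence in the adapted Wasserstein distance of order $r$. We say that $\mu^k\to\mu$ \emph{strongly} if $\mu^k(A)\to\mu(A)$ for every Borel set $A$.

\subsection{Stability}

We treat two settings together. Let $C$ be a Borel cost function on $X\times\Pc_g(Y)$. In the \emph{classical setting} we put $\hat\Pi=\Pi$, $\hat V_C=V_C$ and $\tilde C=C$. In the \emph{martingale setting}, $X$ and $Y$ are Polish subspaces of $\R$, we require $f(x)\ge|x|$ and $g(y)\ge|y|$, and we put
\[
\hat\Pi=\Pi_M,\qquad \hat V_C=V^M_C,\qquad
\tilde C(x,p)=\begin{cases}C(x,p)&\text{if }\bar p=x,\\+\infty&\text{otherwise.}\end{cases}
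\]
Here $X$ and $Y$ are Borel subsets of $\R$, and we regard measures on them as measures on $\R$. This does not affect weak convergence, and convergence in $\Pc_f(X)$ or $\Pc_g(Y)$ implies convergence in $\W_1$.

The standing assumption on the marginals is
\begin{equation}\label{M}\tag{M}
\mu^k\to\mu\text{ in }\Pc_f(X),\qquad\nu^k\to\nu\text{ in }\Pc_g(Y),\qquad\text{and, in the martingale setting, }\mu^k\le_c\nu^k.
\end{equation}
In the martingale setting it implies $\mu\le_c\nu$, by \ref{P1} and \ref{P3} below. The following four theorems are the results of \cite[Section 2.3]{BJMP23}, where the second is imported from \cite{BJMP22}. Each holds in both settings, and $K$ denotes a positive constant.

\begin{theorem}[Existence and lower semicontinuity]\label{thm:lsc}
Assume \eqref{M}. Let $C$ take values in $\R\cup\{+\infty\}$, and let $\tilde C$ be convex and lower semicontinuous in $p$, with $\tilde C(x,p)\ge-K(f(x)+p(g))$. Then $\hat V_C(\mu,\nu)$ is attained. The minimiser is unique if the value is finite and $C$ is strictly convex in $p$. If $\tilde C$ is jointly lower semicontinuous or $\mu^k\to\mu$ strongly, then
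\[
\liminf_{k\to\infty}\hat V_C(\mu^k,\nu^k)\ge\hat V_C(\mu,\nu).
\]
\end{theorem}

\begin{theorem}[Approximation]\label{thm:approx}
Assume \eqref{M}. Every $\pi\in\hat\Pi(\mu,\nu)$ is the limit in $\AW_{f\oplus g}$ of a sequence $\pi^k\in\hat\Pi(\mu^k,\nu^k)$.
\end{theorem}

\begin{theorem}[Upper semicontinuity]\label{thm:usc}
Assume \eqref{M}. Let $C$ take values in $\R\cup\{-\infty\}$ and be upper semicontinuous in $p$, with $C(x,p)\le K(f(x)+p(g))$. If $C$ is jointly upper semicontinuous or $\mu^k\to\mu$ strongly, then
\[
\limsup_{k\to\infty}\hat V_C(\mu^k,\nu^k)\le\hat V_C(\mu,\nu).
\]
\end{theorem}

\begin{theorem}[Stability]\label{thm:stab}
Assume \eqref{M}. Let $C$ be continuous in $p$, with $|C(x,p)|\le K(f(x)+p(g))$, and let $\tilde C$ be convex in $p$. Suppose that $C$ is jointly continuous or that $\mu^k\to\mu$ strongly. Then
\[
\lim_{k\to\infty}\hat V_C(\mu^k,\nu^k)=\hat V_C(\mu,\nu).
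\]
Minimisers $\pi^{k,*}$ for $\hat V_C(\mu^k,\nu^k)$ exist, and for any choice of them the following hold.
\begin{enumerate}[(a)]
\item Every weak accumulation point of $(\pi^{k,*})_k$ is a minimiser for $\hat V_C(\mu,\nu)$.
\item If $\hat V_C(\mu,\nu)$ has a unique minimiser $\pi^*$, then $\pi^{k,*}\to\pi^*$ in $\Pc_{f\oplus g}(X\times Y)$.
\item If $C$ is strictly convex in $p$, then the minimiser $\pi^*$ is unique and $\pi^{k,*}\to\pi^*$ in $\AW_{f\oplus g}$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:intro} follows by taking $X=Y=\R$ and $f=g=1+|\cdot|$.

\section{Proofs}

We view conditional laws as random measures. A random element $(\xi,\rho)$ of $X\times\Pc(Y)$ is called \emph{admissible} for $(\mu,\nu)$ if $\xi\sim\mu$, $\E[\rho]=\nu$ and, in the martingale setting, $\bar\rho=\xi$ a.s. Its \emph{associated coupling} is $\pi=\E[\delta_\xi\otimes\rho]$. This coupling satisfies $\pi_\xi=\E[\rho\,|\,\xi]$ and belongs to $\hat\Pi(\mu,\nu)$. Conversely, if $\pi\in\hat\Pi(\mu,\nu)$ and $\xi\sim\mu$, then $(\xi,\pi_\xi)$ is admissible and has law $J(\pi)$.

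Weak convergence on $Y$ is determined by countably many functions in $C_b(Y)$. Hence $\rho^k\to\rho$ in probability in $\Pc(Y)$ if and only if $\rho^k(h)\to\rho(h)$ in $L^1$ for every $h\in C_b(Y)$. We also use Scheff\'e's lemma in the following form: for nonnegative integrable random variables,
\begin{equation}\label{eq:scheffe}
\liminf_k Z^k\ge Z\text{ a.s.}\quad\text{and}\quad\E[Z^k]\to\E[Z]\qquad\Longrightarrow\qquad Z^k\to Z\text{ in }L^1.
\end{equation}
Indeed, $\E|Z^k-Z|=\E[Z^k-Z]+2\E[(Z-Z^k)^+]$, and the last term tends to $0$ by dominated convergence.

\subsection{Proof of the approximation theorem}\label{sec:approx}

We need the following classical properties of the potentials $u_p(y)=\int|y-z|\,p(dz)$ of measures in $\Pc^1(\R)$; see \cite{Ch}, or \cite{HR} for the equivalent language of call functions.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} The function $u_p$ is convex. The difference $u_p(y)-|y-\bar p|$ is nonnegative and tends to $0$ as $|y|\to\infty$. Moreover $|u_p-u_q|\le\W_1(p,q)$.
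\item\label{P2} A convex function $v\colon\R\to\R$ that equals $|\cdot-x|$ outside a bounded set is the potential of a probability measure with mean $x$. Its distribution function is $y\mapsto(1+v'(y+))/2$.
\item\label{P3} We have $p\le_cq$ if and only if $u_p\le u_q$.
\item\label{P4} If $u_{p^k}(y)\to u_p(y)$ for every rational $y$, then $p^k\to p$ weakly.
\end{enumerate}

\begin{proposition}\label{prop:key}
Let $\rho$ be a random probability measure on $\R$ with $\E[\rho]=\nu\in\Pc^1(\R)$, and let $\xi=\bar\rho$ have law $\mu$. Let $\xi^k\sim\mu^k$ converge to $\xi$ almost surely and in $L^1$, and let $\nu^k\to\nu$ in $\Pc^1(\R)$, with $\mu^k\le_c\nu^k$. Then there are random probability measures $\rho^k$ on $\R$ such that
\[
\bar\rho^k=\xi^k\text{ a.s.},\qquad\E[\rho^k]=\nu^k,\qquad\rho^k\to\rho\text{ in probability in }\Pc(\R).
\]
\end{proposition}

\begin{proof}
Choose positive numbers $\eps_k\to0$ with
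\[
\eps_k^2\ge\E|\xi^k-\xi|+\W_1(\nu^k,\nu).
\]
We may assume $\eps_k\le1$: for the finitely many other $k$, take $\rho^k=\pi^k_{\xi^k}$ with any $\pi^k\in\Pi_M(\mu^k,\nu^k)$. Put
\[
D(y)=u_\rho(y)-|y-\xi|,\qquad d(y)=\E[D(y)]=u_\nu(y)-u_\mu(y).
\]
By \ref{P1}, both functions are continuous, nonnegative and vanish at infinity. Define
\[
N_k=\{y\in\R\colon d(y)\le\eps_k\},\qquad\theta_k=|\xi^k-\xi|+\sup_{y\in N_k}D(y).
\]
The set $N_k$ is deterministic and has bounded complement. The supremum can be taken over a countable dense subset, so $\theta_k$ is a finite random variable. Consider the random convex function
\begin{equation}\label{eq:v}
v^k(y)=\eps_k|y-\xi^k|+(1-\eps_k)\max\{|y-\xi^k|,\ u_\rho(y)-\theta_k\}.
\end{equation}

\emph{Step 1: $\E[v^k]\le u_{\nu^k}$.} If $y\in N_k$, then $u_\rho(y)-\theta_k\le|y-\xi|-|\xi^k-\xi|\le|y-\xi^k|$. Therefore
\begin{equation}\label{eq:onN}
v^k(y)=|y-\xi^k|\qquad\text{for }y\in N_k,
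\end{equation}
and $\E[v^k(y)]=u_{\mu^k}(y)\le u_{\nu^k}(y)$.

Now let $y\notin N_k$. The maximum in \eqref{eq:v} is at most $u_\rho(y)+|\xi^k-\xi|$, so that
\[
v^k(y)\le u_\rho(y)-\eps_kD(y)+|\xi^k-\xi|.
\]
Taking expectations and using $d(y)>\eps_k$, we get
\[
\E[v^k(y)]\le u_\nu(y)-\eps_k^2+\E|\xi^k-\xi|\le u_\nu(y)-\W_1(\nu^k,\nu)\le u_{\nu^k}(y).
\]

\emph{Step 2: definition of $\rho^k$.} By \eqref{eq:onN} and \ref{P2}, $v^k$ is the potential of a random probability measure $\sigma^k$ with mean $\xi^k$. It is measurable by the formula for its distribution function. The measure $\E[\sigma^k]$ has first moment $\E[v^k(0)]<\infty$ and potential $\E[v^k]$, so $\E[\sigma^k]\le_c\nu^k$ by Step 1 and \ref{P3}. Strassen's theorem gives a deterministic kernel $(M^k_z)_{z\in\R}$ that carries $\E[\sigma^k]$ to $\nu^k$, where each $M^k_z$ has mean $z$ (put $M^k_z=\delta_z$ on the exceptional null set). Set
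\[
\rho^k=\int M^k_z\,\sigma^k(dz).
\]
Then $\E[\rho^k]=\nu^k$. In particular $\rho^k$ has a finite first moment a.s., and $\bar\rho^k=\xi^k$. Since $u_{M^k_z}(y)\ge|y-z|$, we also have $u_{\rho^k}\ge v^k$.

\emph{Step 3: convergence.} If $d(y)=0$, then $D(y)=0$ a.s. By continuity and separability, $D$ therefore vanishes on all of $\{d=0\}$ almost surely. Fix such an outcome and $\delta>0$. The set $\{D\ge\delta\}$ is compact and $d$ is positive on it, so it is disjoint from $N_k$ for all large $k$. This shows that $\theta_k\to0$ a.s. Hence, for each $y$,
\[
\liminf_k u_{\rho^k}(y)\ge\lim_k v^k(y)=u_\rho(y)\quad\text{a.s.}
\]
On the other hand, $\E[u_{\rho^k}(y)]=u_{\nu^k}(y)\to u_\nu(y)=\E[u_\rho(y)]$. By \eqref{eq:scheffe}, $u_{\rho^k}(y)\to u_\rho(y)$ in $L^1$. Every subsequence thus has a further subsequence along which this convergence holds a.s.\ for all rational $y$. By \ref{P4}, $\rho^k\to\rho$ in probability.
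\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Skorokhod's representation theorem provides $\xi^k\sim\mu^k$ and $\xi\sim\mu$ with $\xi^k\to\xi$ a.s. Let $\rho=\pi_\xi$. We first find $\rho^k\to\rho$ in probability such that $(\xi^k,\rho^k)$ is admissible for $(\mu^k,\nu^k)$.

In the martingale setting $\E|\xi^k|\to\E|\xi|$, so $\xi^k\to\xi$ in $L^1$ and Proposition \ref{prop:key} applies. The measures $\rho^k$ are a.s.\ concentrated on $Y$, because $\E[\rho^k(Y)]=\nu^k(Y)=1$.

In the classical setting, take $\zeta^k\sim\nu^k$ and $\zeta\sim\nu$ with $\zeta^k\to\zeta$ a.s. Let $M^k_z$ be the law of $\zeta^k$ given $\zeta=z$, and set $\rho^k=\int M^k_z\,\rho(dz)$. Then $\E[\rho^k]=\nu^k$, and $\E|\rho^k(h)-\rho(h)|\le\E|h(\zeta^k)-h(\zeta)|\to0$ for $h\in C_b(Y)$.

In either setting, let $\pi^k\in\hat\Pi(\mu^k,\nu^k)$ be the coupling associated with $(\xi^k,\rho^k)$. For $h\in C_b(Y)$ and $\varphi\in C_b(X)$, conditioning on $\xi^k$ gives
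\[
\E|\pi^k_{\xi^k}(h)-\varphi(\xi^k)|\le\E|\rho^k(h)-\varphi(\xi^k)|\longrightarrow\E|\pi_\xi(h)-\varphi(\xi)|.
\]
By the triangle inequality,
\[
\limsup_k\E|\pi^k_{\xi^k}(h)-\pi_\xi(h)|\le2\,\E|\pi_\xi(h)-\varphi(\xi)|.
\]
The right-hand side can be made arbitrarily small, as $C_b(X)$ is dense in $L^1(\mu)$. So $(\xi^k,\pi^k_{\xi^k})\to(\xi,\pi_\xi)$ in probability in $X\times\Pc(Y)$. By Lemma \ref{lem:limits}(b) and \eqref{M}, $\pi^k\to\pi$ in $\AW_{f\oplus g}$.
\end{proof}

\subsection{Proofs of the stability theorems}\label{sec:stab}

\begin{proof}[Proof of Theorem \ref{thm:lsc}]
Suppose first that $\tilde C$ is jointly lower semicontinuous or that $\mu^k\to\mu$ strongly. Take any $\pi^k\in\hat\Pi(\mu^k,\nu^k)$. By Lemma \ref{lem:limits}(a) and (b), every subsequence has a further subsequence along which $J(\pi^k)$ converges to the law of a pair $(\xi,\rho)$ admissible for $(\mu,\nu)$, and $\pi^k$ converges weakly to the associated coupling $\pi$. Along it,
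\begin{equation}\label{eq:chain}
\liminf_k\int C(x,\pi^k_x)\,\mu^k(dx)\ \ge\ \E[\tilde C(\xi,\rho)]\ \ge\ \int C(x,\pi_x)\,\mu(dx)\ \ge\ \hat V_C(\mu,\nu).
\end{equation}
Here we used that $C=\tilde C$ a.s.\ on admissible pairs. The first inequality is Lemma \ref{lem:limits}(c). The second is Lemma \ref{lem:jensen}, applied for $\mu$-a.e.\ $x$ to $\tilde C(x,\cdot)$ and the law of $\rho$ given $\xi=x$.

Constant sequences converge strongly, so \eqref{eq:chain} always applies to a minimising sequence in $\hat\Pi(\mu,\nu)$. This proves existence. If the value is finite and $C$ is strictly convex in $p$, the midpoint of two distinct minimisers would have a smaller cost, which proves uniqueness. For the last assertion, apply \eqref{eq:chain} to minimisers for $\hat V_C(\mu^k,\nu^k)$, starting from a subsequence that realises the lower limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:usc}]
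Given $\pi\in\hat\Pi(\mu,\nu)$, take $\pi^k$ from Theorem \ref{thm:approx}. Lemma \ref{lem:limits}(c), applied to $-C$, gives
\[
\limsup_k\hat V_C(\mu^k,\nu^k)\le\limsup_k\int C(x,\pi^k_x)\,\mu^k(dx)\le\int C(x,\pi_x)\,\mu(dx).
\]
Take the infimum over $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
In the martingale setting the set $\{(x,p)\colon\bar p=x\}$ is closed in $X\times\Pc_g(Y)$. So in both settings $\tilde C$ is lower semicontinuous in $p$, and jointly so when $C$ is continuous. Theorems \ref{thm:lsc} and \ref{thm:usc} give the existence of minimisers and the convergence of the values.

Consequently, for $\pi^k=\pi^{k,*}$, all terms in \eqref{eq:chain} are finite and equal. Equality in the last step says that $\pi$ is a minimiser. Since we may start from any subsequence, this proves (a), and under uniqueness it gives $\pi^{k,*}\to\pi^*$ weakly. As $\pi^{k,*}(f\oplus g)=\mu^k(f)+\nu^k(g)\to\pi^*(f\oplus g)$, we obtain (b).

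If $C$ is strictly convex in $p$, the minimiser is unique by Theorem \ref{thm:lsc}. Equality in the middle step of \eqref{eq:chain} and the equality case of Lemma \ref{lem:jensen} then force $\rho=\pi^*_\xi$ a.s. So every subsequence of $(J(\pi^{k,*}))_k$ has a further subsequence converging weakly on $X\times\Pc_g(Y)$ to $J(\pi^*)$. This proves (c).
\end{proof}

\appendix
\section{Appendix}

The two lemmas below are known in substance; compare \cite{BBP} and the appendix of \cite{BJMP23}. For costs that are only measurable in $x$, we use the classical Scorza-Dragoni argument in place of stable convergence. The proof of Jensen's inequality by the law of large numbers follows \cite{BJMP23}.

\subsection{Limits of admissible pairs}

\begin{lemma}\label{lem:limits}
Assume \eqref{M}, and let $(\xi^k,\rho^k)$ be admissible for $(\mu^k,\nu^k)$.
\begin{enumerate}[(a)]
\item The laws of $(\xi^k,\rho^k)$ are tight on $X\times\Pc(Y)$.
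\item Suppose that $(\xi^k,\rho^k)\to(\xi,\rho)$ in law on $X\times\Pc(Y)$. Then $(\xi,\rho)$ is admissible for $(\mu,\nu)$, the associated couplings converge weakly, and the convergence in law also holds on $X\times\Pc_g(Y)$.
\item In the situation of (b), let $F\colon X\times\Pc_g(Y)\to\R\cup\{+\infty\}$ be Borel and lower semicontinuous in $p$, with $F(x,p)\ge-K(f(x)+p(g))$. If $F$ is jointly lower semicontinuous or $\mu^k\to\mu$ strongly, then
\[
\liminf_k\E[F(\xi^k,\rho^k)]\ge\E[F(\xi,\rho)].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sequences $(\mu^k)$ and $(\nu^k)$ are tight. Given $\delta>0$, choose compact sets $L_n\subset Y$, $n\ge1$, with $\sup_k\nu^k(L_n^c)\le\delta4^{-n}$. The set $\{p\colon p(L_n^c)\le2^{-n}\text{ for all }n\}$ is compact by Prokhorov's theorem. By Markov's inequality it contains $\rho^k$ with probability at least $1-\delta$.

(b) By Skorokhod's theorem we may assume that the convergence is almost sure. Then $\delta_{\xi^k}\otimes\rho^k\to\delta_\xi\otimes\rho$ weakly a.s., so the expectations of these measures converge weakly. In particular $\xi\sim\mu$ and $\E[\rho]=\nu$. Next, $\liminf_k\rho^k(g)\ge\rho(g)$ a.s.\ and $\nu^k(g)\to\nu(g)$, so $\rho^k(g)\to\rho(g)$ in $L^1$ by \eqref{eq:scheffe}. Hence $\rho^k\to\rho$ in probability in $\Pc_g(Y)$. In the martingale setting the identity $\bar\rho^k=\xi^k$ therefore passes to the limit.

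(c) The function $K(f(x)+p(g))$ is continuous and its expectations converge by \eqref{M}. After adding it to $F$, we may assume $F\ge0$. If $F$ is jointly lower semicontinuous, the claim follows from (b) and the Portmanteau theorem.

Suppose instead that $\mu^k\to\mu$ strongly. Fix $n\in\N$, $\delta>0$ and a countable base $(O_j)$ of nonempty open subsets of $\Pc_g(Y)$. Put $c_j(x)=n\wedge\inf_{p\in O_j}F(x,p)$. The sets $\{c_j<t\}$ are projections of Borel subsets of $X\times\Pc(Y)$, hence analytic, hence $\mu$-measurable \cite[Theorem 21.10]{Ke}. By Lusin's theorem there is a closed set $L\subset X$ with $\mu(L^c)\le\delta$ such that every $c_j|_L$ is continuous. Lower semicontinuity in $p$ gives
\[
F(x,p)\wedge n=\sup_j c_j(x)\mathbf 1_{O_j}(p),
\]
so the restriction of $F\wedge n$ to the closed set $L\times\Pc_g(Y)$ is lower semicontinuous. Extend this restriction by the value $n$. The resulting function $G$ is lower semicontinuous on $X\times\Pc_g(Y)$ and satisfies $F\wedge n\le G\le F+n\mathbf 1_{L^c}(x)$. Since $\mu^k(L^c)\to\mu(L^c)$,
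\[
\E[F(\xi,\rho)\wedge n]\le\liminf_k\E[G(\xi^k,\rho^k)]\le\liminf_k\E[F(\xi^k,\rho^k)]+n\delta.
\]
Let $\delta\to0$ and then $n\to\infty$.
\end{proof}

\subsection{Jensen's inequality}

\begin{lemma}\label{lem:jensen}
Let $F\colon\Pc_g(Y)\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, with $F(p)\ge-K(1+p(g))$ for some $K$. Let $\rho$ be a random element of $\Pc_g(Y)$ with $\E[\rho(g)]<\infty$. Then $F(\E[\rho])\le\E[F(\rho)]$. If the two sides are finite and equal, and $F$ is strictly convex on $\{F<\infty\}$, then $\rho=\E[\rho]$ a.s.
\end{lemma}

\begin{proof}
Let $\rho_1,\rho_2,\dots$ be independent copies of $\rho$. The strong law of large numbers, applied to $g$ and to a countable convergence-determining family, shows that $\frac1n\sum_{i\le n}\rho_i\to\E[\rho]$ in $\Pc_g(Y)$ a.s. It also applies to $F(\rho_i)$, whose negative part is integrable. Thus, almost surely,
\[
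F(\E[\rho])\le\liminf_nF\Big(\frac1n\sum_{i\le n}\rho_i\Big)\le\lim_n\frac1n\sum_{i\le n}F(\rho_i)=\E[F(\rho)].
\]
Applying this inequality to $(\rho_1+\rho_2)/2$ gives
\[
F(\E[\rho])\le\E\Big[F\Big(\frac{\rho_1+\rho_2}2\Big)\Big]\le\E\Big[\frac{F(\rho_1)+F(\rho_2)}2\Big]=\E[F(\rho)].
\]
If the outer terms are finite and equal, strict convexity forces $\rho_1=\rho_2$ a.s. By independence, $\rho$ is then a.s.\ constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBP} J.~Backhoff-Veraguas, M.~Beiglb\"ock and G.~Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. \emph{Calc. Var. Partial Differential Equations} 58, article 203, 2019.

\bibitem{BP} J.~Backhoff-Veraguas and G.~Pammer. Stability of martingale optimal transport and weak optimal transport. \emph{Ann. Appl. Probab.} 32:721--752, 2022.

\bibitem{BJMP22} M.~Beiglb\"ock, B.~Jourdain, W.~Margheriti and G.~Pammer. Approximation of martingale couplings on the line in the adapted weak topology. \emph{Probab. Theory Related Fields} 183:359--413, 2022.

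\bibitem{BJMP23} M.~Beiglb\"ock, B.~Jourdain, W.~Margheriti and G.~Pammer. Stability of the weak martingale optimal transport problem. \emph{Ann. Appl. Probab.} 33:5382--5412, 2023. Section numbers refer to arXiv:2109.06322.

\bibitem{BrJu} M.~Br\"uckerhoff and N.~Juillet. Instability of martingale optimal transport in dimension $d\ge2$. \emph{Electron. Commun. Probab.} 27, 2022.

\bibitem{Ch} R.~V.~Chacon. Potential processes. \emph{Trans. Amer. Math. Soc.} 226:39--58, 1977.

\bibitem{DGN} S.~Deng, G.~Guo and D.~Norgilas. Stability of weak supermartingale optimal transport problems. arXiv:2603.27940, 2026.

\bibitem{GRST} N.~Gozlan, C.~Roberto, P.-M.~Samson and P.~Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273:3327--3405, 2017.

\bibitem{HR} F.~Hirsch and B.~Roynette. A new proof of Kellerer's theorem. \emph{ESAIM Probab. Stat.} 16:48--60, 2012.

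\bibitem{JM} B.~Jourdain and W.~Margheriti. A new family of one dimensional martingale couplings. \emph{Electron. J. Probab.} 25, article 136, 2020.

\bibitem{JP} B.~Jourdain and G.~Pammer. An extension of martingale transport and stability in robust finance. arXiv:2304.09551, 2023.

\bibitem{Ke} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{MW} F.~Mattesini and J.~Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429, 2026.

\bibitem{St} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36:423--439, 1965.

\bibitem{Wi} J.~Wiesel. Continuity of the martingale optimal transport problem on the real line. \emph{Ann. Appl. Probab.} 33:4645--4692, 2023.

\end{thebibliography}
\end{document}
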